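# A NECESSARY AND SUFFICIENT CONDITION ON THE MARKET ALONE IN THE PROBLEM OF OPTIMAL INVESTMENT

Claude

*Autonomous unpublished manuscript*

Kramkov and Schachermayer found the weakest condition on a utility function under which their duality theory applies in every market, and later the exact joint condition on a utility function and a market. We determine the exact condition on the market *alone*. In a semimartingale model with an equivalent local martingale measure, every utility function on $(0,\infty)$ that satisfies the Inada conditions and has finite value admits an optimal portfolio if and only if the lower tails of the supermartingale deflators satisfy a doubling condition. The whole duality theory then holds with no assumption on asymptotic elasticity.

The condition fails in the Black–Scholes model with nonzero drift. We prove that it holds in the Heston model with imperfect correlation and risk premium proportional to variance, for all such parameters and all horizons. It also holds in one-stock exponential Lévy models with jumps of both signs. In the regime-switching Black–Scholes model with nonzero risk premium, it holds exactly when the initial regime does not have the largest absolute Sharpe ratio.

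*Key words and phrases.* Utility maximization, incomplete markets, duality theory, asymptotic elasticity, doubling condition, Heston model.

**1. Introduction and main results.** We work in the setting of Kramkov and Schachermayer [9, 10]. The discounted prices of $d$ stocks form a semimartingale $S$ on a space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$ satisfying the usual conditions, with $T<\infty$, $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Let $\mathcal X(x)$ be the set of nonnegative processes $X=x+\int H\,dS$, and put $\mathcal X=\mathcal X(1)$. Let $\mathcal M$ be the set of probabilities $\mathbb Q\sim\mathbb P$ under which all elements of $\mathcal X$ are local martingales. Our standing assumption is

$$\mathcal M\ne\varnothing. \tag{1}$$

A *utility function* is a strictly increasing, strictly concave $C^1$ function $U:(0,\infty)\to\mathbf R$ with $U'(0)=\infty$ and $U'(\infty)=0$. Its conjugate is $V(y)=\sup_{x>0}[U(x)-xy]$. A *deflator* is a nonnegative semimartingale $Y$ with $Y_0=1$ that makes $XY$ a supermartingale for each $X\in\mathcal X$. We write $\mathcal Y$ for the set of deflators. The primal and dual problems are

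$$u(x)=\sup_{X\in\mathcal X(x)}\mathbb E[U(X_T)],\qquad v(y)=\inf_{Y\in\mathcal Y}\mathbb E[V(yY_T)], \tag{2}$$

where $\mathbb E[U(X_T)]=-\infty$ if the negative part is not integrable. We say that $U$ has *finite value* if $u(x)<\infty$ for one, and hence for every, $x>0$.

THEOREM 1 ([9], Theorem 2.1; [10], Theorem 2 and Note 1). *Let $U$ have finite value. Then $v(y)<\infty$ for large $y$, and*

$$v(y)<\infty\ \text{ for all }y>0\quad\Longleftrightarrow\quad \lim_{x\to\infty}\frac{u(x)}x=0. \tag{3}$$

*If these equivalent conditions hold, then:*

1. *For every $x>0$ the primal problem has a unique solution $\widehat X$. With $y=u'(x)$ and $\widehat Y$ the dual solution at $y$, one has $U'(\widehat X_T)=y\widehat Y_T$, and $\widehat X\widehat Y$ is a martingale.*
2. *The value function $u$ is a utility function.*
3. *The infimum defining $v$ may be taken over the densities of measures in $\mathcal M$.*

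The aim of [9, 10] was to find the least that must be assumed for these conclusions. A hypothesis may concern the investor, the market, or both, so there are three questions.

1. Which utility functions give the conclusions in every market where their value is finite?
2. Which pairs of a utility function and a market give them?
3. Which markets give them for every utility function with finite value?

The first question is answered in [9] by the condition $AE(U)=\limsup_{x\to\infty}xU'(x)/U(x)<1$. The second is answered in [10] by (3). Our main result answers the third. It also shows that, at the level of the market, existence of optimal portfolios already implies all the other conclusions.

THEOREM 2. *Under* (1), *the following are equivalent.*

1. *For every utility function with finite value, the primal problem has a solution at $x=1$.*
2. *For every utility function with finite value, $v$ is finite on $(0,\infty)$, so that all conclusions of Theorem 1 hold.*
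3. *For every $Y\in\mathcal Y$ there are $Y'\in\mathcal Y$ and $c>0$ such that*

$$\mathbb P[Y'_T\le 2t]\le c\,\mathbb P[Y_T\le t]\qquad\text{for all sufficiently small }t>0. \tag{4}$$

PROOF. Let $\mathcal C$ and $\mathcal D$ consist of the nonnegative random variables dominated by terminal values of elements of $\mathcal X$ and of $\mathcal Y$, respectively. By [9], Proposition 3.1, they satisfy the hypotheses of Section 2. Increasing a random variable decreases its distribution function, so item 3 is equivalent to item 3 of Theorem 7 below. That theorem gives the result. □

We call a model *regular* if it has the properties in Theorem 2. In a complete market, (4) reduces to an inequality that mirrors $AE(U)<1$. For a random variable $Z\ge0$ set

$$e(Z)=\limsup_{t\downarrow0}\frac{\mathbb E[Z\mid Z\le t]}{t},$$

with $e(Z)=0$ if $Z$ is bounded away from zero.

THEOREM 3. *Suppose that the terminal value $Z$ of some deflator satisfies*

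$$\mathbb E[(t-Z)^+]\le\mathbb E[(t-Y_T)^+],\qquad t>0,\ Y\in\mathcal Y. \tag{5}$$

*This is the case with $Z=d\mathbb Q/d\mathbb P$ if $\mathcal M=\{\mathbb Q\}$. Then the model is regular if and only if $e(Z)<1$. Equivalently, $\mathbb P[Z\le2t]\le c\,\mathbb P[Z\le t]$ for some $c$ and all small $t$.*

A nondegenerate lognormal variable violates the last inequality. Thus the Black–Scholes model with nonzero drift is not regular. Stochastic volatility changes the answer. Consider the Heston model [4], allowing several stocks:

$$
\begin{aligned}
dS^i_t/S^i_t&=dR^i_t,\qquad dR_t=\lambda\nu_t\,dt+\sqrt{\nu_t}\,dB_t,\\
d\nu_t&=\kappa(\theta-\nu_t)\,dt+\sigma\sqrt{\nu_t}\,(\rho\cdot dB_t+\bar\rho\,dW_t).
\end{aligned}\tag{6}
$$

Here $(B,W)$ is a $(d+1)$-dimensional Brownian motion generating the filtration, $\lambda,\rho\in\mathbf R^d$, and $\bar\rho=\sqrt{1-|\rho|^2}$.

THEOREM 4. *The model* (6) *is regular for all $\kappa,\theta,\sigma,\nu_0,T>0$, all $\lambda$, and all $\rho$ with $|\rho|<1$.*

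The next theorem treats two other standard families. Condition (1) is well known for these and for (6); for the Lévy case see [2], Chapter 9.

THEOREM 5.

1. *Let $d=1$ and $dS=S_-\,dL$, $S_0>0$, where $L$ is a Lévy process generating the filtration and $\Delta L>-1$. If $L$ has jumps of both signs, the model is regular.*
2. *Let $d=1$ and $dS_t/S_t=\sigma(J_t)(\lambda(J_t)\,dt+dB_t)$. Here $J$ is an irreducible finite Markov chain with a fixed initial state, $B$ is an independent Brownian motion, and $(J,B)$ generates the filtration. Assume $\sigma>0$ and $\Lambda=\max_i|\lambda(i)|>0$. The model is regular if and only if $|\lambda(J_0)|<\Lambda$.*

Regularity depends on $\mathbb P$ and not only on its null sets. The last result identifies the price processes for which beliefs do not matter either.

THEOREM 6. *The model is regular under every $\mathbb P'\sim\mathbb P$ if and only if $\{X_TY_T:X\in\mathcal X\}$ is uniformly integrable for each $Y\in\mathcal Y$. This fails whenever $S$ is continuous and not constant.*

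NOTE 1. The closest earlier result we know is that of Rásonyi and Stettner [15]. They proved that, with finitely many trading dates, finite value implies existence. The viability result of Karatzas and Kardaras [7] concerns a different question, namely what a market needs for utility maximization to make sense at all. Mostovyi [13] extended the joint condition of [10] to consumption.

Utility functions with $AE(U)=1$ are studied for complete markets by Biagini and Guasoni [1], and for the Black–Scholes model by Kreps and Schachermayer [12]. We claim no novelty for the failure in that model. Models satisfying (5) appear in [11, 14, 16].

NOTE 2. The passage from existence to finiteness of $v$ uses Simons' inequality [17], a form of James' compactness theorem. Deriving compactness from attainment is familiar from the theory of risk measures [5].

The Riccati equation in Section 4 is the one for power utility; see Kraft [8] and Kallsen and Muhle-Karbe [6]. Comparison with power utilities cannot handle a function $U$ that grows at the critical rate. The new ingredient is Lemma 4, by which the horizon can be prolonged slightly at a bounded cost.

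NOTE 3. In an incomplete market one must allow $Y'\ne Y$ in (4). In the regular models of Theorem 5, item 2, the density of the minimal martingale measure has a positive lower tail that decays faster than every power. It therefore cannot satisfy (4) with itself.

**2. The abstract version of the criterion.** Let $\mathcal C$ and $\mathcal D$ be sets of nonnegative random variables, each the polar of the other with respect to the inequality $\mathbb E[gh]\le1$. Assume that $\mathcal C$ is bounded in probability and contains $1$. Both sets are then convex, solid and closed under almost sure limits, and $\mathcal D$ is bounded in $\mathbf L^1$. Define

$$u(x)=\sup_{g\in\mathcal C}\mathbb E[U(xg)],\qquad v(y)=\inf_{h\in\mathcal D}\mathbb E[V(yh)].$$

We use three facts from [10], Theorems 3 and 4, valid when $u$ is finite: $v(y)$ is finite for large $y$; the equivalence (3) holds; and the conditions in (3) imply that the supremum is attained.

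It is convenient to test the market with nonsmooth functions. Let $\mathcal K$ be the class of continuous, concave, nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(x)=o(x)$ at infinity. For $\Phi\in\mathcal K$ put

$$\phi(x)=\sup_{g\in\mathcal C}\mathbb E[\Phi(xg)],\qquad a(\Phi)=\lim_{x\to\infty}\frac{\phi(x)}x.$$

The limit exists because $\phi(x)/x$ is nonincreasing. Concavity gives

$$\Phi(\xi x)\ge\frac{\xi\wedge N}{N}\,\Phi(Nx),\qquad \xi,x\ge0,\ N>0. \tag{7}$$

With $\Phi$ we associate the utility function

$$U_\Phi(x)=1-e^{-\sqrt x}+\int_1^2\Phi(sx)\,ds,\qquad \Phi\le U_\Phi\le 1+2\Phi. \tag{8}$$

Finally, for $h\ge0$ we write $F_h(t)=\mathbb E[(t-h)^+]$. Then

$$\frac t2\,\mathbb P[h\le t/2]\le F_h(t)\le t\,\mathbb P[h\le t]. \tag{9}$$

THEOREM 7. *The following are equivalent.*

1. *For every utility function with finite value, the supremum defining $u(1)$ is attained.*
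2. *For every utility function with finite value, $v$ is finite on $(0,\infty)$.*
3. *For every $h\in\mathcal D$ there are $f\in\mathcal D$ and $c>0$ with $\mathbb P[f\le2t]\le c\,\mathbb P[h\le t]$ for all small $t>0$.*
4. *Every $\Phi\in\mathcal K$ with $\phi(1)<\infty$ satisfies $a(\Phi)=0$.*

We need the following result of Simons.

LEMMA 1 ([17]). *Let $(f_n)$ be a uniformly bounded sequence of real functions on a set $E$. Suppose that $\sum_n\alpha_nf_n$ attains its supremum on $E$ whenever $\alpha_n\ge0$ and $\sum_n\alpha_n=1$. Then*

$$\sup_E\,\limsup_n f_n\ \ge\ \inf\Big\{\sup_E f:\ f\in\operatorname{conv}(f_1,f_2,\dots)\Big\}.$$

PROOF OF THEOREM 7. $2\Leftrightarrow4$. Item 2, applied to $U_\Phi$, gives item 4 by (3) and (8). Conversely, for a utility function $U$ let $\Phi(x)=U(x+1)-U(1)$. Then $\Phi\in\mathcal K$ and

$$u(x)-U(1)\le\phi(x)\le u(x+1)-U(1).$$

So item 4 and (3) give item 2.

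$2\Rightarrow1$. This is the existence result of [10].

$1\Rightarrow4$. Suppose that $\phi(1)<\infty$ and $a(\Phi)>0$. After multiplying $\Phi$ by a constant we may assume $a(\Phi)=2$. The functions

$$\Phi_n(x)=\min(\Phi(x),x/n)$$

belong to $\mathcal K$ and decrease to zero. Each agrees with $\Phi$ for large $x$, so $a(\Phi_n)=2$. In particular, $\sup_{g\in\mathcal C}\mathbb E[\Phi_n(g)]\ge2$.

Put $f_n(g)=\mathbb E[U_{\Phi_n}(g)]$ for $g\in\mathcal C$. By (8), these functions are uniformly bounded. By dominated convergence, $\lim_nf_n(g)\le1$ for every $g$. A finite convex combination of the $f_n$ dominates the one with the largest index, so its supremum is at least $2$.

By Lemma 1, some countable convex combination $\sum_n\alpha_nf_n$ has no maximizer. This combination is $g\mapsto\mathbb E[U_\Psi(g)]$, where $\Psi=\sum_n\alpha_n\Phi_n\in\mathcal K$. Since $\Psi\le\Phi$, the utility function $U_\Psi$ has finite value. This contradicts item 1.

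$3\Rightarrow2$. It suffices to show that $v(y)<\infty$ implies $v(y/2)<\infty$. As $V$ has an affine minorant, only its positive part matters. Choose $h\in\mathcal D$ with

$$\mathbb E[V^+(yh)]=\int_0^\infty\mathbb P[h\le t]\,m(dt)<\infty,$$

where $m$ is the Stieltjes measure of $t\mapsto-V^+(yt)$. This measure is atomless and finite away from zero. With $f$ from item 3, the same formula shows that $\mathbb E[V^+(yf/2)]<\infty$.

$2\Rightarrow3$. Fix $h\in\mathcal D$. If $h$ is bounded away from zero, take $f=h$. Otherwise $F_h>0$ on $(0,\infty)$. Put

$$t_j=2^{-j},\qquad r_j(f)=\frac{F_f(8t_j)}{F_h(t_j)},\qquad j\ge0,\ f\in\mathcal D.$$

Each $r_j$ is convex and continuous under almost sure convergence. We claim that

$$\sup_j r_j(f)<\infty\quad\text{for some }f\in\mathcal D. \tag{10}$$

Suppose not, and fix $n\ge1$. There is a $J$ such that $\max_{j\le J}r_j(f)>4^n$ for all $f\in\mathcal D$. Otherwise we could choose $f_J$ with $\max_{j\le J}r_j(f_J)\le4^n$ for every $J$. By [3], Lemma A1.1, suitable convex combinations of $f_J,f_{J+1},\dots$ would converge almost surely to an element of $\mathcal D$ satisfying (10).

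Separate $(-\infty,4^n)^{J+1}$ from the convex set of vectors that dominate $(r_j(f))_{j\le J}$ for some $f\in\mathcal D$. We obtain weights $\alpha_j\ge0$ with sum one such that $\sum_j\alpha_jr_j(f)\ge4^n$ on $\mathcal D$. The function

$$G_n(y)=\sum_{j\le J}\alpha_j\frac{(t_j-y)^+}{F_h(t_j)}$$

therefore satisfies $\mathbb E[G_n(h)]=1$ and $\mathbb E[G_n(f/8)]\ge4^n/8$ for every $f\in\mathcal D$.

Let $G=\sum_{n\ge1}2^{-n}G_n$. It is convex and nonincreasing, it vanishes on $[1,\infty)$, and

$$\mathbb E[G(h)]=1,\qquad \mathbb E[G(f/8)]=\infty\quad\text{for all }f\in\mathcal D.$$

It is finite on $(0,\infty)$, because $G(t)\,\mathbb P[h\le t]\le1$. Hence $\Phi(x)=\inf_{y>0}[G(y)+xy]$ belongs to $\mathcal K$, has conjugate $G$, and satisfies $\phi(x)\le1+x$. By (8), $U_\Phi$ has finite value and its conjugate dominates $G$. Thus $v(1/8)=\infty$, contrary to item 2. This proves (10).

Take $f$ as in (10), with supremum $c$. For $0<t\le1$ choose $j$ with $t_j\le t<2t_j$. By (9),

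$$\mathbb P[f\le2t]\le\frac{F_f(8t_j)}{4t_j}\le\frac{c\,F_h(t_j)}{4t_j}\le\frac c4\,\mathbb P[h\le t].\qquad\square$$

From now on $\mathcal C$ and $\mathcal D$ are the sets in the proof of Theorem 2.

PROOF OF THEOREM 3. If $\mathcal M=\{\mathbb Q\}$, the superreplication theorem gives $\mathcal C=\{g\ge0:\mathbb E_{\mathbb Q}[g]\le1\}$. Every element of $\mathcal D$ is then dominated by $d\mathbb Q/d\mathbb P$, and (5) follows.

In the rest of the proof $t$ is small. If the model is regular, two applications of (4) give $f\in\mathcal D$ with $\mathbb P[f\le4t]\le c\,\mathbb P[Z\le t]$. By (5) and (9),

$$2t\,\mathbb P[Z\le2t]\le F_Z(4t)\le F_f(4t)\le4ct\,\mathbb P[Z\le t].$$

Conversely, if $Z$ has the doubling property with constant $c$, then for every $Y\in\mathcal Y$,

$$\mathbb P[Z\le2t]\le c^2\,\mathbb P[Z\le t/2]\le\frac{2c^2F_Z(t)}t\le2c^2\,\mathbb P[Y_T\le t].$$

This is (4).

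It remains to compare doubling with $e(Z)<1$. We may assume that $Z$ is not bounded away from zero. The inequality $e(Z)<1$ says that $t\,\mathbb P[Z\le t]\le C F_Z(t)$ for some $C$. This follows from doubling and (9). In the other direction, it reads $tF_Z'(t)\le CF_Z(t)$. Integration gives $F_Z(4t)\le4^CF_Z(t)$, and (9) yields doubling. □

PROOF OF THEOREM 6. Suppose that the uniform integrability condition holds. Under $\mathbb P'\sim\mathbb P$ the set $\mathcal C$ is unchanged, and its polar consists of the variables $h'=h\,d\mathbb P/d\mathbb P'$, $h\in\mathcal D$.

Let $\Phi\in\mathcal K$ have finite value under $\mathbb P'$, and let $V$ be conjugate to $U_\Phi$. Choose $y$ and $h'$ such that $V(yh')$ is $\mathbb P'$-integrable. Since

$$0\le\Phi(g)\le V(yh')+ygh',$$

the family $\{\Phi(g):g\in\mathcal C\}$ is uniformly integrable under $\mathbb P'$. For $x\ge1$,

$$\frac{\Phi(xg)}x\le\frac{\Phi(xk)}x+\Phi(g)1_{\{g>k\}}.$$

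Take expectations and the supremum over $g$. Letting $x\to\infty$ and then $k\to\infty$ gives $a(\Phi)=0$ under $\mathbb P'$.

Conversely, suppose that $\{gh:g\in\mathcal C\}$ is not uniformly integrable for some $h\in\mathcal D$. After averaging $h$ with a martingale density, we may assume $h>0$. For some $\alpha>0$ we can choose inductively bounded $g_n\in\mathcal C$ such that, with $k_n=\|g_n\|_\infty$ and $A_n=\{g_n>0\}$,

$$\mathbb E[g_nh]\ge\alpha,\qquad \mathbb E[h1_{A_n}]\le\frac{4^{-n}}{1+\sum_{j<n}k_j}.$$

Let $N(\omega)$ be the largest $n$ with $\omega\in A_n$, or zero if there is none. It is finite almost surely. Define

$$\frac{d\mathbb P'}{d\mathbb P}=c\,h\,2^N,\qquad\Phi(x)=\sum_{n\ge1}2^{-n}\min(x,k_n),$$

where $c$ is the normalizing constant. Then $\Phi\in\mathcal K$. The inequality $2^N\Phi(g)\le2^N\sum_{j<N}k_j+2g$ shows that $\Phi$ has finite value under $\mathbb P'$. However,

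$$\mathbb E'[\Phi(g_1+\dots+g_m)]\ge\sum_{n\le m}2^{-n}\,\mathbb E'[g_n]\ge c\alpha m.$$

So $a(\Phi)>0$ under $\mathbb P'$.

Finally, let $S$ be continuous and not constant, and let $\mathbb Q\in\mathcal M$. For some $i$ we have $\beta=\mathbb Q[\langle S^i\rangle_T>0]>0$. Let $X^n$ be the stochastic exponential $\mathcal E(n(S^i-S^i_0))$ stopped on reaching a level $k>1$. It is a bounded $\mathbb Q$-martingale. On $\{\langle S^i\rangle_T>0\}$ the terminal value of the unstopped exponential tends to zero. Hence

$$\liminf_n\mathbb E_{\mathbb Q}\big[X^n_T1_{\{X^n_T=k\}}\big]\ge\beta.$$

As $k$ is arbitrary, uniform integrability fails. □

**3. Lévy and regime-switching models.** In this section and the next we use item 4 of Theorem 7.

PROOF OF THEOREM 5. *Item 1.* Let $\Pi$ be the Lévy measure. Since it charges both half-lines,

$$I=\{\pi:\ 1+\pi z\ge0\text{ for }\Pi\text{-almost all }z\}$$

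is a compact interval. Let $\bar\pi>0$ be its right endpoint.

If $X=1+\int H\,dS\ge0$, the compensation formula shows that, for $dt\otimes\mathbb P$-almost all $(t,\omega)$, we have $X_-+HS_-z\ge0$ for $\Pi$-almost all $z$. Thus $X=\mathcal E(\int\pi\,dL)$ with $\pi$ predictable and $I$-valued.

Write $L=L^0+L^1$, where $L^1$ is the sum of the jumps larger than $1$. These two processes are independent and have no common jumps. Therefore

$$X_T\le\mathcal E\Big(\int\pi\,dL^0\Big)_T\,G,\qquad G=\prod_{t\le T}(1+\bar\pi\Delta L^1_t).$$

The process $L^0$ has bounded jumps, and it remains a Lévy process when the path of $L^1$ is revealed at time zero. Since $\pi$ is bounded, the conditional expectation of the first factor given $L^1$ is at most a constant $C\ge1$ that does not depend on $\pi$. By Jensen's inequality,

$$\phi(x)\le\mathbb E[\Phi(CxG)],\qquad \Phi\in\mathcal K. \tag{11}$$

The constant proportion $\bar\pi$ gives terminal wealth $\xi G$, where $\xi=\mathcal E(\bar\pi L^0)_T$ is independent of $G$ and not identically zero. By (7),

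$$\phi(1)\ge\mathbb E[\xi\wedge1]\,\mathbb E[\Phi(G)].$$

If $\phi(1)<\infty$, then $\Phi(G)$ is integrable. Dividing (11) by $x$ and using dominated convergence gives $a(\Phi)=0$.

*Item 2.* Fix $\Phi\in\mathcal K$. Let $b(k,x)$ be its value in the Black–Scholes model with Sharpe ratio one and horizon $k$. It is nondecreasing in $k$. We first note that

$$k<k',\quad b(k',1)<\infty\quad\Longrightarrow\quad b(k,x)=o(x). \tag{12}$$

Indeed, during the first $k'-k$ units of time one can obtain a lognormal wealth $\xi$ with arbitrarily large mean. By (7), $b(k',1)\ge\mathbb E[\xi\wedge N]\,b(k,N)/N$. Let $N\to\infty$ and then $\mathbb E[\xi]\to\infty$.

Let $\tau$ be the first time at which $|\lambda(J)|=\Lambda$. Choose $\gamma\in(0,1]$ such that $\lambda(i)^2\le(1-\gamma)\Lambda^2$ whenever $|\lambda(i)|<\Lambda$. Put $\psi(s,x)=b(\Lambda^2(T-s)^+,x)$. We claim that, for some $c>0$,

$$c\,\mathbb E[\psi(2\tau,x)]\le\phi(x)\le\mathbb E[\psi(\gamma(\tau\wedge T),x)]. \tag{13}$$

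For the upper bound, condition on the path of $J$. Every terminal wealth then satisfies the budget constraint for a lognormal density whose logarithm has variance

$$\int_0^T\lambda(J_t)^2dt\le\Lambda^2\big(T-\gamma(\tau\wedge T)\big).$$

For the lower bound, wait until $\tau$. If $\tau\in(2^{n-1},2^n]$, $n\in\mathbf Z$, follow a Black–Scholes strategy for the horizon $(T-2^n)^+$. If $\tau=0$, use the horizon $T$. Stop trading if $J$ jumps again. Independently of $B$, it does not jump before $T$ with conditional probability at least some $c>0$. Optimizing over these countably many strategies proves (13).

If $|\lambda(J_0)|=\Lambda$, then $\tau=0$, and (13) shows that $\phi$ is comparable to $b(\Lambda^2T,\cdot)$. Since the Black–Scholes model is not regular, neither is this one.

Otherwise $\mathbb P[\tau\le s]$ is comparable to $s^j$ on $(0,T]$, where $j\ge1$ is the least number of transitions needed to reach a state with $|\lambda|=\Lambda$. Hence

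$$\mathbb P[\gamma(\tau\wedge T)\le s]\le C\,\mathbb P[2\tau\le s],\qquad s>0.$$

Suppose that $\phi(1)<\infty$. Since $\psi(\cdot,1)$ is nonincreasing, the last inequality and the lower bound in (13) show that $\psi(\gamma(\tau\wedge T),1)$ is integrable. The lower bound also gives $\psi(s,1)<\infty$ for all $s>0$. By (12), $\psi(s,x)/x$ decreases to zero as $x\to\infty$ for every $s>0$. Dominated convergence in the upper bound gives $a(\Phi)=0$. □

**4. The Heston model.** We let (6) run on $[0,\infty)$, while $\phi$ continues to refer to the horizon $T$. Put $K_t=\int_0^t\nu_s\,ds$. We use the standard facts that the equation for $\nu$ has a unique strong solution, that $\nu_t>0$ for almost every $t$, and that $\nu$ is ergodic.

Suppose first that $\lambda+\sigma c\rho=0$ for some $c\in[0,2\kappa/\sigma^2]$. The process $Y_t=\exp(c(\nu_t-\nu_0-\kappa\theta t))$ satisfies

$$\frac{dY_t}{Y_t}=\Big(\frac{\sigma^2c^2}2-\kappa c\Big)\nu_t\,dt-\sqrt{\nu_t}\,\lambda\cdot dB_t+c\sigma\bar\rho\sqrt{\nu_t}\,dW_t.$$

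Its drift is nonpositive, so $Y$ is a deflator. It is bounded away from zero. Thus $\mathbb E[X_T]\le C$ on $\mathcal X$, and $\phi(x)\le\Phi(Cx)=o(x)$ for all $\Phi\in\mathcal K$. The model is regular in this case.

For the rest of the section we assume

$$\lambda+\sigma c\rho\ne0\qquad\text{for all }c\in[0,2\kappa/\sigma^2]. \tag{14}$$

In particular, $\lambda\ne0$. For $p\in(0,1)$ and $q=p/(1-p)$ define

$$H_p(c)=\frac q2|\lambda+\sigma c\rho|^2+\frac{\sigma^2c^2}2-\kappa c.$$

This quadratic is positive for $c\le0$ and nondecreasing in $p$. It takes negative values when $p$ is small. By (14), it is positive everywhere when $p$ is close to $1$.

Let $(p_0,1)$ be the interval of those $p$ for which $H_p$ is positive everywhere. On this interval $\int_0^\infty dc/H_p(c)$ is continuous in $p$. It tends to infinity as $p\downarrow p_0$, because $H_{p_0}$ has a positive double root. It tends to zero as $p\uparrow1$, by dominated convergence. So there is $p_*\in(p_0,1)$ with

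$$\int_0^\infty\frac{dc}{H_{p_*}(c)}=T. \tag{15}$$

The proof uses three lemmas. Lemma 2 bounds the growth of $\Phi$. Lemma 3 allows us to discard the paths on which the variance is not large and steady near $T$. Lemma 4 gains extra trading time on the remaining paths.

LEMMA 2. *If $\Phi\in\mathcal K$ and $\phi(1)<\infty$, then $\Phi(x)=O(x^{p})$ at infinity for every $p>p_*$.*

PROOF. In this proof $H=H_{p_*}$ and $q=p_*/(1-p_*)$. By (15), the solution of $c'=-H(c)$, $c(T)=0$, exists on $(0,T]$ and tends to infinity at zero. Define the deterministic functions

$$z=H(c)^{-1/2},\qquad f=(1+q)(\lambda+\sigma c\rho)z,\qquad b=f-\lambda z,\qquad w=\sigma\bar\rho\,cz.$$

They are bounded, $z(0+)=0$, and $z>0$ on $(0,T]$. Direct calculation gives

$$z'=\tfrac12H'(c)z=\tfrac\sigma2(\rho\cdot b+\bar\rho w)-\tfrac\kappa2z \tag{16}$$

and

$$(cz^2)'=(cH'(c)-H(c))z^2=\tfrac12\big(|b|^2+w^2-p_*|f|^2\big).$$

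Since $cz^2$ vanishes at both endpoints,

$$\frac12\int_0^T(|b|^2+w^2)\,dt=p_*I,\qquad\text{where } I=\frac12\int_0^T|f|^2dt>0. \tag{17}$$

For $\ell>0$ let $\mathbb P_\ell$ be the Girsanov measure under which $B^\ell=B-\ell\int b\,dt$ and $W^\ell=W-\ell\int w\,dt$ are Brownian motions. We claim that

$$\sup_{t\le T}\big|\sqrt{\nu_t}/\ell-z(t)\big|\to0\quad\text{in }\mathbb P_\ell\text{-probability as }\ell\to\infty. \tag{18}$$

Let $\zeta$ solve

$$d\zeta=-\tfrac\kappa2\zeta\,dt+\tfrac\sigma2(\rho\cdot dB^\ell+\bar\rho\,dW^\ell),\qquad\zeta_0=\sqrt{\nu_0}.$$

Its law under $\mathbb P_\ell$ does not depend on $\ell$. By Itô's formula and (16), until $\nu$ reaches zero the difference $r=\sqrt\nu-\ell z-\zeta$ satisfies

$$r'=-\frac\kappa2r+\frac{k}{\sqrt\nu},\qquad r_0=0,\qquad k=\frac{4\kappa\theta-\sigma^2}8.$$

With $\mathbb P_\ell$-probability tending to one,

$$\min_{[0,T]}(\ell z+\zeta)\ge\frac{\zeta_0}2,\qquad 2|k|\int_0^T\frac{dt}{\ell z+\zeta}<\frac{\zeta_0}4.$$

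On this event, as long as $|r|\le\zeta_0/4$ we have $\sqrt\nu\ge(\ell z+\zeta)/2>0$. The equation for $r$ then gives $|r|<\zeta_0/4$. The bound therefore persists up to $T$, which proves (18).

Now consider

$$X=\mathcal E\Big(\ell\int f\cdot(dB+\lambda\sqrt\nu\,dt)\Big).$$

It belongs to $\mathcal X$, because $\nu_t>0$ for almost every $t$. By (17) and (18), in $\mathbb P_\ell$-probability,

$$\ell^{-2}\log X_T\to I,\qquad \ell^{-2}\log\frac{d\mathbb P_\ell}{d\mathbb P}\to p_*I.$$

So, for $0<\varepsilon<I$ and all large $\ell$,

$$\mathbb P\big[X_T\ge e^{\ell^2(I-\varepsilon)}\big]\ge\tfrac12e^{-\ell^2(p_*I+\varepsilon)}.$$

It follows that $\Phi(e^{\ell^2(I-\varepsilon)})\le2\phi(1)e^{\ell^2(p_*I+\varepsilon)}$. As $\varepsilon$ is arbitrary, the lemma is proved. □

We next define the event on which the variance is large and steady. Take constants $\eta$ and $m$ with

$$0<\eta<\min\big(T,1/(8\kappa)\big),\qquad m\ge\max(2\theta,\,\eta,\,2\sigma\eta). \tag{19}$$

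Put $t_0=T-\eta$ and $\bar\nu=\nu_{t_0}$. On $\{\bar\nu<m\}$ let $\tau=t_0$. On $\{\bar\nu\ge m\}$ let

$$\tau=T\wedge\inf\Big\{t\ge t_0:\ \nu_t\notin(\bar\nu/2,2\bar\nu)\ \text{ or }\int_{t_0}^t\sqrt{\nu}\,dW\ge\bar\nu\Big\}.$$

Set $\Gamma=\{\tau=T\}$.

We shall use the following estimate twice. On $\{\nu_t\ge\theta\}$,

$$\mathbb P\big[\nu\text{ leaves }(\nu_t/2,2\nu_t)\text{ during }[t,t+\eta]\ \big|\ \mathcal F_t\big]\le2\exp\Big(-\frac{\nu_t}{64\sigma^2\eta}\Big). \tag{20}$$

Indeed, before the exit the drift contributes at most $\nu_t/4$, and the martingale part has quadratic variation at most $2\sigma^2\nu_t\eta$. So (20) is the exponential martingale inequality.

LEMMA 3. *There are $p\in(p_*,1)$ and $\eta$ as in* (19) *such that, for every $m$ as in* (19),

$$\sup_{X\in\mathcal X}\mathbb E[X_T^p1_{\Gamma^c}]<\infty.$$

PROOF. By (15) we can choose $p\in(p_*,1)$ and $\varepsilon>0$ with

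$$\int_{-1}^\infty\frac{dc}{H_p(c)+\varepsilon}>T.$$

The solution of $c'=-H_p(c)-\varepsilon$, $c(T)=-1$, is then finite on $[0,T]$. For a strictly positive wealth process, write $dX/X=\pi\cdot dR$ and consider

$$X_t^p\exp\Big(c(t)\nu_t+\varepsilon K_t-\kappa\theta\int_0^tc(s)\,ds\Big).$$

Its relative drift is

$$\nu\Big[p\,\pi\cdot(\lambda+\sigma c\rho)-\frac{p(1-p)}2|\pi|^2+\frac{\sigma^2c^2}2-\kappa c+c'+\varepsilon\Big]\le0.$$

It is therefore a supermartingale. Applying this to $1+X$, for $X\in\mathcal X$, gives

$$\sup_{X\in\mathcal X}\mathbb E\big[X_T^p1_{\{\nu_T\le\varepsilon K_T\}}\big]\le\sup_{X\in\mathcal X}\mathbb E\big[X_T^pe^{\varepsilon K_T-\nu_T}\big]<\infty. \tag{21}$$

It remains to treat $E=\Gamma^c\cap\{\nu_T>\varepsilon K_T\}$. Let $Z=\mathcal E(-\int\sqrt\nu\,\lambda\cdot dB)_T$ and $q=p/(1-p)$. Since $\mathbb E[X_TZ]\le1$, Hölder's inequality gives

$$\mathbb E[X_T^p1_E]\le\mathbb E[Z^{-q}1_E]^{1-p}.$$

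By the Cauchy–Schwarz inequality and the supermartingale property of $\mathcal E(2q\int\sqrt\nu\,\lambda\cdot dB)$,

$$\mathbb E[Z^{-q}1_E]^2\le\mathbb E\big[e^{(2q^2+q)|\lambda|^2K_T}1_E\big]\le\mathbb E\big[e^{\gamma\nu_T}1_{\Gamma^c}\big],\qquad \gamma=\frac{(2q^2+q)|\lambda|^2}\varepsilon.$$

We show that the last expectation is finite for small $\eta$. Suppose $\sigma^2\gamma\eta\le1/2$. On $[t_0,T]$ the function $\beta(t)=2\gamma/(1-\sigma^2\gamma(T-t))$ satisfies $\beta'=-\sigma^2\beta^2/2$ and $\beta\le4\gamma$. Hence $\exp(\beta(t)\nu_t-4\gamma\kappa\theta t)$ is a nonnegative local supermartingale there, and

$$\mathbb E[e^{2\gamma\nu_T}\mid\mathcal F_{t_0}]\le Ce^{4\gamma\bar\nu}. \tag{22}$$

By (20) and the exponential inequality for $\int\sqrt\nu\,dW$,

$$\mathbb P[\Gamma^c\mid\mathcal F_{t_0}]\le3e^{-c_0\bar\nu/\eta}\quad\text{on }\{\bar\nu\ge m\},\qquad c_0=\min\Big(\frac14,\frac1{64\sigma^2}\Big).$$

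Choose $\eta$ so that also $c_0/\eta\ge4\gamma$. The conditional Cauchy–Schwarz inequality then bounds $\mathbb E[e^{\gamma\nu_T}1_{\Gamma^c}\mid\mathcal F_{t_0}]$ by a constant on $\{\bar\nu\ge m\}$. On $\{\bar\nu<m\}$ it is bounded by (22) alone. Together with (21), this proves the lemma. □

Fix $p$ and $\eta$ as in Lemma 3, and put $\delta=\sigma\bar\rho\eta^2/24$. This constant is positive because $|\rho|<1$. It does not depend on $m$.

LEMMA 4. *There is a finite stopping time $T'\ge T$, with $T'\ge T+\delta/\bar\nu$ on $\Gamma$, such that*

$$\mathbb E[\Phi(X_{T'})]\le e^2\phi(x)$$

*for every $\Phi\in\mathcal K$ and every nonnegative wealth process $X$ on $[0,\infty)$ with $X_0=x$.*

PROOF. We shall raise the variance slightly and slow down the clock, leaving the return path unchanged. Let $\chi_t=1_{(t_0,\tau]}(t)/\bar\nu$, with $\chi=0$ on $\{\bar\nu<m\}$. Define

$$\frac{d\mathbb P'}{d\mathbb P}=\mathcal E\Big(-\int\chi\sqrt\nu\,dW\Big)_T.$$

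The stochastic integral has quadratic variation at most $2\eta/m\le2$, so $\mathbb P'$ is a probability. By the definition of $\tau$,

$$d\mathbb P'/d\mathbb P\ge e^{-2}. \tag{23}$$

Under $\mathbb P'$, the pair formed by $B$ and $W'=W+\int\chi\sqrt\nu\,dt$ is a Brownian motion.

Let $\Delta=0$ on $[0,t_0]$. Afterwards let it solve, path by path,

$$\Delta'=\sigma\bar\rho\,\chi\nu-\kappa\theta\frac{\Delta}{\nu+\Delta}. \tag{24}$$

Here $0/0=0$, and after $\tau$ the solution stays at zero if it reaches zero. We have $0\le\Delta\le2\sigma\bar\rho\eta$. Define the clock

$$A_t=\int_0^t\Big(1-\frac{\Delta_s}{\nu_s+\Delta_s}\Big)ds.$$

It is continuous and strictly increasing, with $A'\le1$. Since $\Delta$ is bounded and $\nu$ is ergodic, $A_\infty=\infty$. Let $\varsigma$ be its inverse, and put $T'=\varsigma(T)\ge T$.

On $\Gamma$, conditions (19) give $\Delta'\ge\sigma\bar\rho/4$ and $\nu+\Delta\le3\bar\nu$ on $(t_0,T)$. Therefore

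$$T'-T\ge T-A_T=\int_{t_0}^T\frac{\Delta}{\nu+\Delta}\,dt\ge\frac{\delta}{\bar\nu}\qquad\text{on }\Gamma.$$

Since $(\nu+\Delta)\,dA=\nu\,dt$, equations (6) and (24) give

$$
\begin{aligned}
d(\nu+\Delta)&=\kappa\big(\theta-(\nu+\Delta)\big)\,dA+\sigma\sqrt\nu\,(\rho\cdot dB+\bar\rho\,dW'),\\
dR&=\lambda(\nu+\Delta)\,dA+\sqrt\nu\,dB.
\end{aligned}
$$

By Lévy's theorem,

$$(\widetilde B_t,\widetilde W_t)=\int_0^{\varsigma(t)}\sqrt{A'_s}\;d(B,W')_s$$

is a Brownian motion under $\mathbb P'$ in the filtration $(\mathcal F_{\varsigma(t)})$. The processes $\widetilde\nu=(\nu+\Delta)_\varsigma$ and $\widetilde R=R_\varsigma$ solve (6) with this Brownian motion. By strong uniqueness they form a copy of the Heston model in the filtration $(\mathcal G_t)$ generated by $(\widetilde B,\widetilde W)$.

The process $X_\varsigma$ is a nonnegative stochastic integral with respect to $\widetilde R$, but in the larger filtration $(\mathcal F_{\varsigma(t)})$. We check that the additional information has no value. Every martingale measure of the copy has a density process

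$$Z=\mathcal E\Big(-\int\sqrt{\widetilde\nu}\,\lambda\cdot d\widetilde B+\int\psi\,d\widetilde W\Big)$$

with $\psi$ predictable for $(\mathcal G_t)$. By Itô's formula, $ZX_\varsigma$ is a nonnegative local martingale in the larger filtration. Thus $g=\mathbb E'[X_{T'}\mid\mathcal G_T]$ satisfies $\mathbb E'[Z_Tg]\le x$ for all such $Z$. It can therefore be superreplicated in the copy from capital $x$. Jensen's inequality gives

$$\mathbb E'[\Phi(X_{T'})]\le\mathbb E'[\Phi(g)]\le\phi(x),$$

and (23) completes the proof. □

PROOF OF THEOREM 4. We may assume (14). Let $\Phi\in\mathcal K$ satisfy $\phi(1)<\infty$. We use the extra time from Lemma 4 for a bet with a large expected return. Put

$$\vartheta=\inf\{t\ge T:K_t-K_T=\delta/4\},$$

which is finite almost surely. For a constant $\pi>0$, the exponential $\mathcal E(\pi\lambda\cdot R)$, started from one at time $T$, has at time $\vartheta$ the value

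$$\xi=\exp\big(\pi\lambda\cdot(R_\vartheta-R_T)-\pi^2|\lambda|^2\delta/8\big).$$

Because $K_\vartheta-K_T$ is constant, $\xi$ is lognormal and independent of $\mathcal F_T$, with mean $\exp(\pi|\lambda|^2\delta/4)$. Choose $\pi$, and then $N>1$, such that

$$\mathbb E[\xi\wedge N]\ge2e^2+1.$$

We now choose $m$. On $\Gamma$ we have $\nu_T\ge\bar\nu/2\ge m/2$. If $\nu$ stays above $\nu_T/2$ on $[T,T+\delta/\bar\nu]$, then $\vartheta\le T+\delta/\bar\nu\le T'$. By (20), we can take $m$ so large that

$$\mathbb P[\vartheta>T'\mid\mathcal F_T]\le1/N\qquad\text{on }\Gamma.$$

Consequently,

$$\mathbb E\big[(\xi\wedge N)1_{\{\vartheta\le T'\}}\mid\mathcal F_T\big]\ge2e^2\qquad\text{on }\Gamma. \tag{25}$$

Extend any $X\in\mathcal X(x)$ beyond $T$ by investing all wealth in this exponential until $\vartheta$ and then stopping. On $\{\vartheta\le T'\}$ we have $X_{T'}=\xi X_T$. Lemma 4, (7) and (25) give

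$$e^2\phi(x)\ge\frac{2e^2}{N}\,\mathbb E[\Phi(NX_T)1_\Gamma].$$

By Lemmas 2 and 3, there is a constant $C$, independent of $x$ and $X$, such that

$$\mathbb E[\Phi(NX_T)1_{\Gamma^c}]\le C(1+x^p).$$

Combining the two bounds and taking the supremum over $X$, we obtain

$$\phi(Nx)\le\frac N2\,\phi(x)+C(1+x^p).$$

Divide by $Nx$ and let $x\to\infty$. Since $p<1$, this yields $a(\Phi)\le a(\Phi)/2$. As $a(\Phi)\le\phi(1)<\infty$, we conclude that $a(\Phi)=0$. The model is regular by Theorem 7. □

## REFERENCES

[1] BIAGINI, S. and GUASONI, P. (2011). Relaxed utility maximization in complete markets. *Math. Finance* **21** 703–722.

[2] CONT, R. and TANKOV, P. (2004). *Financial Modelling with Jump Processes*. Chapman & Hall/CRC.

[3] DELBAEN, F. and SCHACHERMAYER, W. (1994). A general version of the fundamental theorem of asset pricing. *Math. Ann.* **300** 463–520.

[4] HESTON, S. L. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. *Rev. Financ. Stud.* **6** 327–343.

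[5] JOUINI, E., SCHACHERMAYER, W. and TOUZI, N. (2006). Law invariant risk measures have the Fatou property. *Adv. Math. Econ.* **9** 49–71.

[6] KALLSEN, J. and MUHLE-KARBE, J. (2010). Utility maximization in affine stochastic volatility models. *Int. J. Theor. Appl. Finance* **13** 459–477.

[7] KARATZAS, I. and KARDARAS, C. (2007). The numéraire portfolio in semimartingale financial models. *Finance Stoch.* **11** 447–493.

[8] KRAFT, H. (2005). Optimal portfolios and Heston's stochastic volatility model: An explicit solution for power utility. *Quant. Finance* **5** 303–313.

[9] KRAMKOV, D. and SCHACHERMAYER, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.* **9** 904–950.

[10] KRAMKOV, D. and SCHACHERMAYER, W. (2003). Necessary and sufficient conditions in the problem of optimal investment in incomplete markets. *Ann. Appl. Probab.* **13** 1504–1516.

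[11] KRAMKOV, D. and SÎRBU, M. (2006). Sensitivity analysis of utility-based prices and risk-tolerance wealth processes. *Ann. Appl. Probab.* **16** 2140–2194.

[12] KREPS, D. M. and SCHACHERMAYER, W. (2020). Convergence of optimal expected utility for a sequence of discrete-time markets. *Math. Finance* **30** 1205–1228.

[13] MOSTOVYI, O. (2015). Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption. *Finance Stoch.* **19** 135–159.

[14] MOSTOVYI, O., SÎRBU, M. and ZARIPHOPOULOU, T. (2020). On the analyticity of the value function in optimal investment and stochastically dominant markets. arXiv:2002.01084.

[15] RÁSONYI, M. and STETTNER, Ł. (2006). On the existence of optimal portfolios for the utility maximization problem in discrete time financial market models. In *From Stochastic Calculus to Mathematical Finance* 589–608. Springer, Berlin.

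[16] SCHACHERMAYER, W., SÎRBU, M. and TAFLIN, E. (2009). In which financial markets do mutual fund theorems hold true? *Finance Stoch.* **13** 49–77.

[17] SIMONS, S. (1972). A convergence theorem with boundary. *Pacific J. Math.* **40** 703–708.
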